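\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand\EE{\mathbb E}
\newcommand\cN{\mathcal N}
\newcommand\sP{\mathsf P}
\newcommand\ol{\overline}
\newcommand\eps{\varepsilon}

\title{Exact Recovery in $k$-partite Graph Models with Any Number of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A weighted adjacency matrix of a complete $k$-partite graph on $n$ vertices is observed in Gaussian noise of intensity $\sigma$. Li located the critical $\sigma$ for exact recovery by maximum likelihood up to a factor $1+o(1)$, for fixed or slowly growing $k$. For unit weights and communities of a known common size $m$, we treat all $2\le k\le n/2$ and locate the transition to additive precision $o(1)$. When $k\to\infty$, the probability of exact recovery jumps from $0$ to $1$ at
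\[
\frac{m-1}{2\sigma^2}=\log n+\log\lambda\Big(\frac{\log k}{\sqrt{2\log n}}\Big)+o(1),
\]
where $\lambda(a)$ is the principal eigenvalue of the Gaussian random walk killed outside an interval of length $a$. For fixed $k$ we find the limiting probability in the critical window. When the weights are differences of potentials, we allow arbitrary potentials and any $k\le n$. The thresholds for known and unknown community sizes, which agree for fixed $k$, can then differ.
\end{abstract}

\maketitle

\section{Introduction}

In some networks two vertices interact only when they are of different types. A current, for example, needs a difference of potential. Such a network is a $k$-partite graph, and community detection asks for its parts, given noisy measurements of the interactions. Recovery is called exact if every vertex is classified correctly.

For the stochastic block model with two equal communities, exact recovery is settled in \cite{ABH,MNS}; see \cite{PK} for Gaussian weights. For a growing number of communities, \cite{CX} gives thresholds up to constant factors, \cite{ZZ} gives minimax error exponents, and \cite{GFL} gives first-order thresholds for logarithmically many communities. Almost exact recovery of general sparse weighted structures is treated in \cite{HL}, where the corresponding question for exact recovery is left open.

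Our starting point is the work of Li \cite{Li}. It gives the threshold of the maximum likelihood estimator (MLE) in two real Gaussian $k$-partite models, for fixed $k$ and communities of linear size, and shows that knowing the community sizes does not move this threshold. The extensions in \cite{Li,Li2} let $k$ grow, but their upper and lower bounds match only when $k=n^{o(1)}$, and only to first order.

We go beyond these results in the range of $k$ and in precision. Our principal result, Theorem \ref{m2}, concerns unit weights and equal communities of any size $m\ge2$. The signal-to-noise ratio is of order $\log n$ at the transition, and we find its critical value up to $o(1)$. The lower-order terms change form when $\log k$ is of order $\sqrt{\log n}$. The case $m=2$ is a planted matching. For its bipartite analogue, Dai, Cullina and Kiyavash \cite{DCK} locate the threshold up to an additive $\omega(\log\log n)$, observe that long cycles matter there, and ask about the finer structure.

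The MLE fails when it pays to move vertices around a cycle of communities. The decomposition into cycles already appears in \cite{Li}. When $k\to\infty$ the decisive cycles are long, and counting all of them can give the wrong threshold: only those whose partial sums stay in a strip of width $\log k$ actually occur. We take the idea of confining partial sums from the work of Mathieu and Wilson \cite{MW} and of Ding, Sun and Wilson \cite{DSW} on minimum mean-weight cycles. For large $k$ we must also exclude partitions that break up whole communities, where the ordinary union bound diverges. We use a union bound in stages, in the spirit of Gallager's bound \cite{Ga} and of the generalized random energy model \cite{De}.

\section{Main Results}

Let $c_1<\dots<c_k$ be real numbers, called colors, with $2\le k\le n$. Let $\Omega$ be the set of maps $x:[n]\to\{c_1,\dots,c_k\}$, and let $\Omega_{n_1,\dots,n_k}$ consist of those that use $c_i$ exactly $n_i\ge1$ times. The true assignment is $y\in\Omega_{n_1,\dots,n_k}$, with communities $C_i=y^{-1}(c_i)$. The $n\times n$ matrix $\mathbf W$ has i.i.d.\ $\cN(0,1)$ entries, and $\sigma>0$. All parameters may depend on $n$. We write $\varphi$ and $\ol\Phi$ for the standard Gaussian density and upper tail, and ``w.h.p.'' for ``with probability tending to $1$ as $n\to\infty$''.

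\subsection{Differences of potentials with Gaussian perturbation}

Put $\mathbf G_{uv}(x)=x(u)-x(v)$, and observe $\mathbf T=\mathbf G(y)+\sigma\mathbf W$. Let $\hat y$ and $\check y$ minimize $\|\mathbf T-\mathbf G(x)\|_F$ over $\Omega_{n_1,\dots,n_k}$ and over $\Omega$, respectively. Set
\[
g_i=\sqrt{2n}\,(c_{i+1}-c_i)/\sigma\quad(1\le i<k),\qquad g_0=g_k=\infty .
\]

\begin{theorem}\label{m1}
\begin{enumerate}
\item Let $M_1,\dots,M_k$ be independent, with $M_i$ the maximum of $n_i$ independent standard Gaussians, and let $f_i=\Pr(M_i+M_{i+1}>g_i)$. Then
\[
1-\sum_{i<k}f_i\le\Pr(\hat y=y)\le\prod_{i<k}(1-f_i).
\]
In particular, $\Pr(\hat y=y)\to1$ if and only if $\sum_if_i\to0$.
\item If $\max_in_i/\min_in_i$ is bounded, then
\[
\Pr(\check y=y)=\prod_{i=1}^k\Big(1-\ol\Phi(g_{i-1}/2)-\ol\Phi(g_i/2)\Big)^{n_i}+o(1).
\]
\end{enumerate}
\end{theorem}

For fixed $k$ and communities of linear size, both parts give the threshold $\min_ig_i^2\sim8\log n$, which is \cite[Theorem 2.1]{Li}. Now let all sizes equal $m$ and all gaps equal $g$. Since
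\[
\Pr(M_1>g/2)^2\le f_i\le m^2e^{-g^2/4},
\]
the threshold for $\hat y$ is $g^2\sim4\log(n^2/k)$. The threshold for $\check y$ is still $g^2\sim8\log n$. In this case the two agree exactly when $k=n^{o(1)}$.

\subsection{Unit weights with Gaussian perturbation}

Let $n=km$ with $k,m\ge2$, and let $y\in\Omega_{m,\dots,m}$. Put $\mathbf K_{uv}(x)=\mathbf 1\{x(u)\ne x(v)\}$, and observe $\mathbf R=\mathbf K(y)+\sigma\mathbf W$. Let $\ol y$ minimize $\|\mathbf R-\mathbf K(x)\|_F$ over $\Omega_{m,\dots,m}$. Let $p(\ol y;\sigma)$ be the probability that $\ol y$ and $y$ define the same partition of $[n]$.

Let $\lambda(a)$ be the norm of the operator on $L^2[0,a]$ with kernel $\varphi(u-v)$, and define
\[
L=\frac{m-1}{2\sigma^2},\qquad
\Lambda=n\,e^{-L}\,\lambda\Big(\frac{\log k}{\sqrt{2\log n}}\Big).
\]

\begin{theorem}\label{m2}
Let $n=km\to\infty$, with no restriction on $m\ge2$.
\begin{enumerate}
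\item If $k\to\infty$ and $\limsup\Lambda<1$, then $p(\ol y;\sigma)\to1$.
\item If $k\to\infty$ and $\liminf\Lambda>1$, then $p(\ol y;\sigma)\to0$.
\item If $k$ is fixed and $\Lambda\to\Lambda_0\in[0,\infty]$, then
\[
p(\ol y;\sigma)\to\Pr\Big(\Gamma_k<\log\frac{k\log k}{\Lambda_0}\Big).
\]
Here $\Gamma_k$ is the largest mean weight of a cycle in the loopless complete digraph on $[k]$ with i.i.d.\ standard Gumbel weights.
\end{enumerate}
\end{theorem}

For uniformly random $y$ the MLE maximizes the probability of exact recovery, so the converse in (2) then holds for every estimator. By Lemma \ref{lam} below, the critical value of $L$ for $k\to\infty$ is, up to $o(1)$,
\[
\begin{cases}
\log n-\frac12\log\log n+\log\log k-\frac12\log(4\pi)&\text{if }\log k\ll\sqrt{\log n},\\
\log n+\log\lambda(a)&\text{if }\log k\sim a\sqrt{2\log n},\\
\log n&\text{if }\log k\gg\sqrt{\log n}.
\end{cases}
\]
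For comparison, \cite[Theorem 2.2]{Li} gives $L=(1+o(1))\log n$ for fixed $k$. That theorem also allows unequal sizes, which Theorem \ref{m2} does not.

Theorem \ref{m1} is proved in Sections \ref{s3} and \ref{s4}, and Theorem \ref{m2} in Sections \ref{s5} and \ref{s6}.

\section{Proof of Theorem \ref{m1} when the community sizes are prescribed}\label{s3}

Let $\sP$ be the orthogonal projection onto vectors with coordinate sum zero, and let $z_u=\frac1{2n}\sum_v(\mathbf T_{uv}-\mathbf T_{vu})$. Since $\|\mathbf G(x)\|_F^2=2n\|\sP x\|^2$ and $\langle\mathbf T,\mathbf G(x)\rangle=2n\langle z,x\rangle$, both estimators minimize $\|z-\sP x\|$. The vector $z$ is Gaussian with mean $\sP y$ and covariance $\sigma^2\sP/(2n)$. After rescaling we may assume that $c_{i+1}-c_i=g_i$ and $z=\sP(y+\xi)$, where $\xi$ is a standard Gaussian vector.

On $\Omega_{n_1,\dots,n_k}$ the norm $\|\sP x\|$ is constant. So $\hat y$ maximizes $\langle z,x\rangle$, which means that it assigns the colors in the order of the coordinates of $z$. Up to a null set, $\{\hat y=y\}$ is therefore the intersection of the events
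\[
E_i=\Big\{\max_{C_i}\xi-\min_{C_{i+1}}\xi<g_i\Big\},\qquad\Pr(E_i)=1-f_i .
\]
The lower bound in (1) is the union bound. Given $(\xi_v)_{v\in C_{i+1}}$, the events $E_1\cap\dots\cap E_i$ and $E_{i+1}$ are independent. Their conditional probabilities are respectively increasing and decreasing in these variables. By Harris's inequality the two events are negatively correlated, and induction gives the upper bound. \qed

\section{Proof of Theorem \ref{m1} when the community sizes are free}\label{s4}

We keep the normalization of Section \ref{s3}. As $\|z-\sP x\|=\min_t\|y+\xi+t\mathbf 1-x\|$, the estimator $\check y$ rounds $y+\xi+t^*\mathbf 1$ to the nearest colors, where $t^*$ minimizes
\[
F(t)=\sum_v\min_j\,(y(v)+\xi_v+t-c_j)^2 .
\]
For $v\in C_i$ let $I_v=(-g_{i-1}/2,g_i/2)$ and $\pi_v=\Pr(\xi_v\notin I_v)$. Put $\kappa=10^{-5}$ and $\eps=n^{-\kappa}$. Let $E^+$ (resp.\ $E^-$) be the event that every $\xi_v$ lies in $I_v$ enlarged (resp.\ shrunk) by $\eps$ at both ends.

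Uniformly in $a\ge0$ we have $\ol\Phi(a\pm\eps)=(1+o(1))\ol\Phi(a)+O(n^{-2})$. Replacing one factor at a time gives
\[
\Big|\Pr(E^\pm)-\prod_v(1-\pi_v)\Big|\le o(1)\Big(1+\sum_v\pi_v\Big)e^{-\sum_v\pi_v/2}=o(1).
\]
If $\check y=y$, then $t^*=-\ol\xi$, where $\ol\xi$ is the average of $\xi$. W.h.p.\ $|\ol\xi|\le\eps/4$, so $\Pr(\check y=y)\le\Pr(E^+)+o(1)$.

For the lower bound we may pass to subsequences and assume $\sum_v\pi_v=O(1)$, since the product tends to $0$ when this sum diverges. With $\gamma_i=\min(g_{i-1},g_i)$, this gives
\begin{equation}\label{gam}
\sum_in_i\ol\Phi(\gamma_i/2)=O(1),\qquad\sum_in_ie^{-\gamma_i^2/8}=O(\sqrt{\log n}).
\end{equation}
The second bound follows from the first, because terms with $\gamma_i>4\sqrt{\log n}$ are negligible. On $E^-$, the inequality $|t^*|\le\eps$ implies $\check y=y$. It remains to show that $|t^*|\le\eps$ w.h.p. We use $F(t^*)\le F(0)\le\|\xi\|^2$.

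\emph{Moderate shifts.} Call $v\in C_i$ regular if $\gamma_i\ge\sqrt{7\log n}$ and $|\xi_v|\le0.01\sqrt{\log n}$. By \eqref{gam} and Markov's inequality, w.h.p.\ at most $n^{1-3\kappa}$ vertices are irregular. Also $\max_v|\xi_v|\le2\sqrt{\log n}$ and $\|\xi\|^2\le2n$ w.h.p. If $\eps<|t|\le\sqrt{\log n}$, every regular vertex is rounded to its own color, so
\[
F(t)\ge\|\xi\|^2+nt^2+2nt\ol\xi-9n^{1-3\kappa}\log n>\|\xi\|^2 .
\]
If $\sqrt{\log n}\le|t|\le\sqrt{6\log n}$, every regular vertex contributes at least $0.01\log n$ to $F(t)$, and again $F(t)>\|\xi\|^2$.

\emph{Large shifts.} Keeping the rounding at $t^*$ shows that $F(t)\le F(t^*)+n(t-t^*)^2$. So it suffices to prove that w.h.p.\ $F(t)>\|\xi\|^2+1$ for all $t\in n^{-1/2}\mathbb Z$ with $|t|\ge\sqrt{6\log n}$. Let $\theta(u)=\sum_je^{-(c_j-u)^2/8}$. Bounding a maximum over colors by a sum gives
\begin{equation}\label{th}
\EE\,e^{-(F(t)-\|\xi\|^2)/4}\le\prod_v\theta(y(v)+t).
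\end{equation}
By \eqref{gam}, every unit interval contains $O(1)$ colors. Hence the colors at distance at least $d$ from $u$ contribute $O(e^{-d^2/8})$ to $\theta(u)$. Let $c_j$ be nearest to $u$, and let $d=|u-c_j|$. There is a constant $d_0$ such that $\theta(u)\le1$ for $d>d_0$. For $d\le d_0$,
\[
\log\theta(u)\le-d^2/8+O\big(e^{-\gamma_j^2/8+\gamma_jd/4}\big)\le O\big(e^{-\gamma_j^2/8}\big).
\]
The last step is clear if $\gamma_j$ is bounded or $\gamma_jd\le1$; otherwise the middle expression is negative.

For given $t$ and $j$, only $O(1)$ indices $i$ satisfy $|c_i+t-c_j|\le d_0$. As the sizes are comparable, \eqref{gam} yields $\sum_v(\log\theta(y(v)+t))_+=O(\sqrt{\log n})$. A vertex of color $c_k$ (if $t>0$) or $c_1$ (if $t<0$) contributes a factor $O(e^{-t^2/8})$ to \eqref{th}. The sum of \eqref{th} over the grid is thus at most $n^{1/2-3/4+o(1)}$. Markov's inequality finishes the proof. \qed

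\section{Proof of Theorem \ref{m2} when the number of colors is small}\label{s5}

We begin with notation that is also used in Section \ref{s6}. Put
\[
\beta=\frac1{2\sigma^2}=\frac L{m-1},\qquad w=ne^{-L}.
\]
We identify $x\in\Omega_{m,\dots,m}$ with its partition of $[n]$ into \emph{blocks}, and reserve the word \emph{community} for the blocks of $y$. Let $E(x)$ be the set of unordered pairs contained in a block, and let $\Delta(x)=E(x)\triangle E(y)$. For a pair $e=\{u,v\}$ let
\[
X_e=\pm\beta\sigma(\mathbf W_{uv}+\mathbf W_{vu})-\beta,
\]
with the plus sign if and only if $e\in E(y)$. These variables are i.i.d.\ $\cN(-\beta,\beta)$. Writing $X(F)=\sum_{e\in F}X_e$, we have
\[
H(x):=\frac\beta2\Big(\|\mathbf R-\mathbf K(y)\|_F^2-\|\mathbf R-\mathbf K(x)\|_F^2\Big)=X(\Delta(x)).
\]
Up to a null set, exact recovery means that $H(x)<0$ for all partitions $x\ne y$. For fixed $\mathbf W$ this event shrinks as $\sigma$ grows. It is therefore enough to prove Theorem \ref{m2} when $\Lambda$ is a positive constant.

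\begin{lemma}\label{lam}
For $a>0$ and $c\ge1$ we have $\lambda(a)\le\lambda(ca)\le c\lambda(a)$. Moreover $\lambda(a)\sim a/\sqrt{2\pi}$ as $a\to0$, and $\lambda(a)\to1$ as $a\to\infty$.
\end{lemma}

The proof is in the appendix. By passing to subsequences, we may treat the cases $\log k\le(\log n)^{2/3}$ and $\log k>(\log n)^{2/3}$ separately. In the rest of this section we assume the first. Put $s=\sqrt{2L}$. By Lemma \ref{lam},
\begin{equation}\label{w}
L\sim\log n,\qquad\beta=n^{-1+o(1)},\qquad w\lambda\Big(\frac{\log k}s\Big)\to\Lambda,\qquad w\asymp\max\Big(1,\frac s{\log k}\Big).
\end{equation}

For $v\in C_i$ and $j\ne i$, regard $(v,j)$ as an arc from $i$ to $j$. This defines a digraph on $[k]$ with $m$ parallel arcs for each ordered pair. Paths and cycles in it are always simple. For arc weights $D$, let $\mu(D)$ be the largest mean weight of a cycle. Let $D'$ consist of i.i.d.\ $\cN(-2L,2L)$ weights.

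\begin{lemma}\label{cpl}
There are $\eps_n\to0$ and a coupling of $\mathbf W$ with $D'$ such that w.h.p.\ the following holds: exact recovery occurs if $\mu(D')<-\eps_n$, and fails if $\mu(D')>\eps_n$.
\end{lemma}

\begin{proof}
Let $X(v,C)=\sum_{u\in C\setminus\{v\}}X_{uv}$. For $v\in C_i$ and $j\neq i$, put $D_{vj}=X(v,C_i)+X(v,C_j)$. We first prove the assertion with $D$ in place of $D'$.

Label the blocks of $x$ by $[k]$ so that the set $V$ of vertices whose label differs from the true one is as small as possible. Let $h=|V|$, and let $t_{ij}$ be the number of vertices of $C_j$ in block $i$. The matrix $(t_{ij}/m)$ is doubly stochastic, hence an average of permutation matrices. So $\sum t_{ij}^2\le m(n-h)$, and $|\Delta(x)|=nm-\sum t_{ij}^2\ge mh$. It follows that
\[
\Pr(H(x)\ge0)\le\EE e^{H(x)}=e^{-\beta|\Delta(x)|/2}\le e^{-Lh/2}.
\]
There are at most $(enk/h)^h$ such $x$. Thus w.h.p.\ $H(x)<0$ whenever $h>n^{2/3}$.

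Next take any labeling $x$ that differs from the true one on a set $V$ of size $h\le n^{2/3}$. Then
\[
H(x)-\sum_{v\in V}D_{v,x(v)}=\sum_{e\subset V}b_eX_e\qquad\text{with }|b_e|\le2 .
\]
The mean and variance of this Gaussian variable are $O(\beta h^2)$. By a union bound over at most $n^{2h}$ labelings for each $h$, w.h.p.\ it is always at most $hn^{-1/7}$ in absolute value. Since $x$ preserves the sizes, the arcs $(v,x(v))$, $v\in V$, split into cycles. Conversely, every cycle comes from such a labeling with $h\le k$. This proves the assertion for $D$.

It remains to couple $D$ and $D'$ so that $\mu(D)-\mu(D')\to0$ in probability. Let $Z^{ij}=(X(v,C_j))_{v\in C_i}$, let $J$ be the all-ones matrix, and let $\sP=I-J/m$. The covariance of $Z^{ij}$ is $\beta mI$ for $i\ne j$, and $\beta((m-2)I+J)$ for $i=j$. The only nonzero cross-covariance is $\beta J$, between $Z^{ij}$ and $Z^{ji}$. Hence the vectors $\sP Z^{ij}$ are independent. Rescale each to have covariance $L\sP$, and add $\mathbf 1$ times an independent $\cN(-L,L/m)$ variable. W.h.p.\ no resulting entry differs from the corresponding entry of $Z^{ij}$ by more than $n^{-1/3}$. Thus, w.h.p.\ and uniformly,
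\[
D_{vj}=A_v+B_{vj}+o(1),
\]
where all $A_v$ and $B_{vj}$ are i.i.d.\ $\cN(-L,L)$.

Let $T=(\log n)^{0.9}$ and fix $v$. The vectors
\[
(\max\{A_v+B_{vj},-T\})_j\qquad\text{and}\qquad(\max\{D'_{vj},-T\})_j
\]
have the same one-dimensional marginals. In either vector, the probability that some two coordinates exceed $-T$ is at most $n^{-4/3+o(1)}$. For the first vector this holds because $2A_v+B_{vj}+B_{vj'}$ has law $\cN(-4L,6L)$. Consequently, the law on the event that only coordinate $j$ exceeds $-T$ is given by the $j$th marginal, up to that error. The total variation distance between the two vectors is therefore at most $n^{-4/3+o(1)}$, and w.h.p.\ we can make them agree for all $v$.

Finally, $m\Pr(D'_{vj}>-T)\ge e^{T/2}$. So w.h.p.\ each family of parallel arcs has maximum above $-T$. The functional $\mu$ depends only on these maxima, and the lemma follows.
\end{proof}

Let $\varphi_s$ be the $\cN(0,s^2)$ density, and let $(S_j)$ be a random walk from $0$ with this step density. An entry of $D'$ has density $e^{-L-t}\varphi_s(t)$. So the partial sums along $j$ distinct arcs lie in a set $B\subset\mathbb R^j$ with probability
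\begin{equation}\label{tilt}
e^{-jL}\,\EE\big[e^{-S_j};\ (S_1,\dots,S_j)\in B\big].
\end{equation}
Let $\mathcal T_\ell$ be the operator on $L^2[0,\ell]$ with kernel $\varphi_s(u-v)$. It is self-adjoint and has norm $\lambda(\ell/s)$.

\begin{proposition}\label{sub}
If $k\to\infty$ and $\Lambda<1$, then $\mu(D')\le0$ w.h.p.
\end{proposition}

\begin{proof}
Let $\ell=\log k$ and $a_0=1$. For $j\ge1$ let
\[
a_j=\Pr(S_1,\dots,S_j\in[0,\ell])=\langle\varphi_s,\mathcal T_\ell^{j-1}1\rangle
\le\min\big(\ell/s,\sqrt{\ell/s}\,\big)\,\lambda(\ell/s)^{j-1}.
\]
By \eqref{w} and $\ell\le s^2$,
\[
\Sigma:=\frac1s\sum_{j\ge1}w^ja_{j-1}
\le\frac ws+O\Big(\frac{w^2}s\min\big(\ell/s,\sqrt{\ell/s}\,\big)\Big)=O(\ell^{-1}+s^{-1/2}).
\]
Suppose some path has weight above $\ell$, and take one with fewest arcs. Its proper initial and final segments have weight at most $\ell$, so its proper partial sums lie in $[0,\ell]$. By \eqref{tilt} and $\varphi_s\le1/s$, the expected number of such paths is at most
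\[
\sum_jk^{j+1}m^je^{-jL}a_{j-1}e^{-\ell}/s=\Sigma .
\]
Now suppose that no path has weight above $\ell$, but some cycle has positive weight. Start the cycle at a point where its partial sum is least. Then its proper partial sums lie in $[0,\ell]$. The expected number of such cycles is at most $\sum_jk^jm^je^{-jL}a_{j-1}/s=\Sigma$. Since $\Sigma\to0$, we are done.
\end{proof}

\begin{proposition}\label{sup}
If $k\to\infty$ and $\Lambda>1$, then $\mu(D')>0$ w.h.p.
\end{proposition}

\begin{proof}
By Lemma \ref{lam} there are constants $\eta>0$ and $\rho>1$ such that $\ell=(1-\eta)\log k$ satisfies $w\lambda(\ell/s)\ge\rho$ for large $n$. Let $l=2\lceil\sqrt{\log k}\rceil$. Call a rooted cycle of length $l$ \emph{good} if its weight is in $(0,1)$ and its partial sums of orders $0,\dots,l-1$ lie in some interval of length $\ell$. Let $p$ be the probability of the same event for $(S_j)$, and let $Z$ count the good cycles.

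Since $\ell=o(s^2)$, we have $\varphi_s(t+u)\ge\varphi_s(t)/2$ for $|t|\le\ell$ and $0\le u\le1$. As $l$ is even,
\[
\ell p\ge\int_0^\ell\Pr\big(t+S_j\in[0,\ell]\text{ for }j<l,\ S_l\in(0,1)\big)\,dt
\ge\tfrac12\operatorname{tr}\mathcal T_\ell^{\,l}\ge\tfrac12\lambda(\ell/s)^l .
\]
There are $(1-o(1))n^l$ rooted cycles. By \eqref{tilt}, $\EE Z\ge\rho^l/(6\ell)$, and so $\EE Z/l\to\infty$.

Fix a cycle $\gamma$. Let $\gamma'$ share an arc with $\gamma$ without being a rotation of it. There are at most $(l+1)^l$ ways to specify which arcs of $\gamma$ occupy which positions of $\gamma'$. The other arcs form one or more paths with prescribed endpoints. If $\gamma'$ is good, each of these paths has weight at least $-\ell$, and each arc has weight in $[-\ell-1,\ell+1]$. By \eqref{tilt} and \eqref{w}, the expected number of choices for such a path with $j$ arcs is at most
\[
k^{j-1}m^je^{-jL}e^{\ell}\Pr(|S_1|\le\ell+1)^j\le k^{-\eta}C^j
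\]
for a constant $C\ge1$. The weights on these paths are independent of each other and of those on $\gamma$. Given that $\gamma$ is good, the expected number of good $\gamma'$ of this kind is thus at most $(l+1)^lC^lk^{-\eta}=o(1)$. Hence $\operatorname{Var}Z\le(l+o(1))\EE Z$, and $Z>0$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{m2} for $\log k\le(\log n)^{2/3}$]
Let $D''$ be defined like $D'$, with $L+t$ in place of $L$ for a fixed $t$. This multiplies $\Lambda$ by $e^{-t}$. Using the same standard Gaussians for both,
\[
\mu(D')=\sqrt{L/(L+t)}\,\mu(D'')+t+o(1).
\]
If $\Lambda<1$, apply Proposition \ref{sub} to $D''$ with $t<0$ close to $0$. If $\Lambda>1$, apply Proposition \ref{sup} with $t>0$ close to $0$. Lemma \ref{cpl} then gives (1) and (2).

If $k$ is fixed, then $\Lambda\sim w\varphi_s(0)\log k$, and so $m\Pr(D'_{vj}>t)\to\Lambda e^{-t}/(k\log k)$. The maxima over parallel arcs therefore converge to independent standard Gumbel variables shifted by $\log(\Lambda/(k\log k))$. Since $\Gamma_k$ has no atoms, Lemma \ref{cpl} gives (3).
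\end{proof}

\section{Proof of Theorem \ref{m2} when the number of colors is large}\label{s6}

If $\log k>(\log n)^{2/3}$, then $\Lambda/w\to1$. By monotonicity in $\sigma$, it suffices to prove recovery when $w$ is a constant below $1$, and failure when $w$ is a constant above $1$. Along a subsequence, $m$ tends to infinity or is constant. So Propositions \ref{grow}, \ref{fix} and \ref{fail} complete the proof of Theorem \ref{m2}.

\subsection{A union bound in stages}

\begin{lemma}\label{lay}
Suppose that each member of a finite family is assigned
labels $\omega_1,\dots,\omega_J$, disjoint sets of pairs $F_1,\dots,F_J$, exponents $0<\tau_1\le\dots\le\tau_J$, and real costs $\ell_1,\dots,\ell_J$. Assume that $F_j,\tau_j,\ell_j$ depend only on $\omega_1,\dots,\omega_j$. Assume also that $\sum_{\omega_j}e^{-\ell_j}\le K$ for all $j\ge2$ and all $\omega_1,\dots,\omega_{j-1}$, where $K\ge1$. Put
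\[
\kappa=\sum_{\omega_1}e^{-\ell_1}\min\big\{1,(\tau_1^2\beta|F_1|)^{-1/2}\big\}.
\]
Then with probability at least $1-JK^J\kappa$, every member satisfies
\[
\sum_jX(F_j)\le\sum_j\mathcal B_j,\qquad\text{where }\mathcal B_j=\frac{\ell_j}{\tau_j}-\Big(1-\frac{\tau_j}2\Big)\beta|F_j| .
\]
\end{lemma}

\begin{proof}
The Gaussian variable $G_j=\sum_{i\le j}\tau_i\big(X(F_i)+(1-\tau_i/2)\beta|F_i|\big)$ has $\EE e^{G_j}=1$ and variance $v\ge\tau_1^2\beta|F_1|$. Changing measure by $e^{G_j}$ gives $\Pr(G_j>t)\le e^{-t}\min(1,v^{-1/2})$. Sum this over $j$ and over $(\omega_1,\dots,\omega_j)$. With the stated probability, $G_j\le\ell_1+\dots+\ell_j$ holds in all cases. Multiply the $j$th inequality by $\tau_j^{-1}-\tau_{j+1}^{-1}\ge0$, where $\tau_{J+1}^{-1}=0$, and add.
\end{proof}

\subsection{Exact recovery}

In this subsection $L=\log n+4\eps$ with $\eps>0$ fixed. Implied constants may depend on $\eps$.

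\begin{proposition}\label{grow}
If $m\to\infty$, then w.h.p.\ $H(x)<0$ for all $x\ne y$.
\end{proposition}

\begin{proof}
\emph{Uniform estimates.} Let $Y_e=-X_e$ for $e\in E(y)$, and $Y_e=X_e$ otherwise. For a vertex set $S$, let $Y(S)=\sum_{e\subset S}Y_e$. Then $H(x)=\sum_BY(B)-\sum_iY(C_i)$, where $B$ runs over the blocks of $x$.

If $|S|=j$, the variance and the absolute mean of $Y(S)$ are at most $\beta\binom j2\le Lj(j-1)/m$. W.h.p., uniformly over $1\le j\le m$,
\begin{align}
|Y(S)|&\le4L(j-1)\sqrt{j/m}&&\text{for all }S,\label{Ya}\\
Y(S)&\le(j-1)L\Big(\frac j{2m}+o(1)\Big)&&\text{for all $S$ inside a community}.\label{Yb}
\end{align}
The first is a union bound over $n^j$ sets. For the second, there are at most $k(em/j)^j$ sets, and $(j/m)\log(em/j)\le1$. So w.h.p.\ all deviations from the mean are at most $j\sqrt{2L+6L^2/m}=o(jL)$.

\emph{Decomposition.} Let $c=10^{-6}$. Call $C_i$ \emph{anchored} if it meets some block of $x$ in a set $K_i$ of size at least $(1-c)m$. Distinct anchored communities have distinct such blocks. Write $C_i=K_i\sqcup V_i$, and write the block as $K_i\sqcup V_i'$. Put $h_i=|V_i|=|V_i'|\le cm$ and $h=\sum h_i$.

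Let $q$ be the number of communities that are not anchored. Then $q$ blocks contain no $K_i$; we call them \emph{free}. A \emph{piece} is a nonempty intersection of a free block with a community. Every piece has size below $(1-c)m$. We describe $x$ in four stages.
\begin{enumerate}
\item $\omega_1$ is the set of non-anchored communities, and $F_1$ consists of the pairs inside each of them.
\item $\omega_2$ is $V=\bigcup V_i$, and $F_2$ consists of the pairs joining $V_i$ to $K_i$, over all $i$.
\item $\omega_3$ is $(V_i')_i$, and $F_3$ consists of the pairs joining $V_i'$ to $K_i$, over all $i$.
\item $\omega_4$ is the partition of the remaining $qm$ vertices into free blocks, and $F_4$ consists of the pairs inside free blocks that are not in $E(y)$.
\end{enumerate}
The sets $F_j$ are disjoint. With $S$ running over the pieces,
\begin{equation}\label{dec}
H(x)=\sum_{j=1}^4X(F_j)+\sum_i\big(Y(V_i')-Y(V_i)\big)+\sum_SY(S).
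\end{equation}
Moreover,
\[
\beta|F_1|=\frac{qmL}2,\qquad\beta|F_2|=\beta|F_3|=Lh-\beta\sum_ih_i(h_i-1),\qquad
\beta|F_4|=\frac{qmL}2-\beta\sum_S\binom{|S|}2 .
\]

\emph{Stages 2 and 3.} We choose exponents and costs so that
\begin{equation}\label{23}
\mathcal B_2+\mathcal B_3+\sum_i\big(Y(V_i')-Y(V_i)\big)\le-\eps h+O(qm).
\end{equation}
Put $\theta(j)=10L(j-1)\sqrt{j/m}$, so that $\theta(j)\le0.01L(j-1)$ for $1\le j\le cm$. We shall have $\tau_2+\tau_3=2$. By \eqref{Ya}, the left side of \eqref{23} is then at most
\begin{equation}\label{23b}
\ell_2/\tau_2+\ell_3/\tau_3-Lh+\sum_i\theta(h_i).
\end{equation}
The sets $V_i'$ are chosen among $h+qm$ known vertices, so we take
\[
\ell_3=\log\binom{h+qm}h+\log\frac{h!}{\prod_ih_i!}.
\]
Its first term is at most $\eps h+O(qm)$.

Suppose first that $m\ge n^{0.1}$ or $h\le n^{0.7}$. Let $\Xi(V)=h!\prod_i(e^{\theta(h_i)}/h_i!)$. We claim that
\[
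\sum_{|V|=h}\Xi(V)\le(ne^\eps)^h .
\]
If $m\ge n^{0.1}$, the claim follows from $e^{\theta(j)}\le j!$ for $j\le cm$. Indeed, $\theta(j)\le(j-1)\log2$ for $1\le j\le\sqrt m$, and $\theta(j)\le0.01Lj\le j\log(j/e)$ for larger $j$. If $m<n^{0.1}$ and $h\le n^{0.7}$, list $V$ in one of its $h!$ orders. A vertex in a new community has at most $n$ choices. A vertex in a community already visited has at most $hm\le n^{0.8}$ choices and carries a factor at most $e^{0.01L}$. The sum is then at most $(n+n^{0.82})^h$, which proves the claim.

In this case take $\tau_2=\tau_3=1$ and $\ell_2=h(\log n+2\eps)-\log\Xi(V)$. Then \eqref{23b} is at most $-\eps h+O(qm)$.

Suppose next that $m<n^{0.1}$ and $h>n^{0.7}$. Take $\tau_2=0.8$, $\tau_3=1.2$ and $\ell_2=h\log(e^2n/h)$. Then \eqref{23b} is at most
\[
\Big(\frac{0.3}{0.8}+\frac{0.7}{1.2}-1+0.01+o(1)\Big)hL+O(qm)\le-0.03hL+O(qm).
\]
This proves \eqref{23}. Over both cases, $\sum_Ve^{-\ell_2}\le\sum_h(e^{-\eps h}+e^{-h})=O(1)$.

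\emph{Stages 1 and 4.} Let $q\ge1$, and take $\tau_4=2-2/m$. Call a piece $S$ small if $|S|\le m/5$, and large otherwise. Put $\alpha(S)=1/4$ for small pieces and $\alpha(S)=1-c/2$ for large ones, and let
\[
\psi=\tfrac12\log n\sum_S\alpha(S)(|S|-1).
\]
By \eqref{Yb}, for large $n$,
\[
\sum_S\Big(Y(S)+\frac\beta m\binom{|S|}2\Big)\le\psi .
\]
To bound $\sum_{\omega_4}e^{2\psi}$, number the free blocks and assign the $qm$ vertices in increasing order.
\begin{itemize}
\item The first vertex of a piece chooses a block and declares the piece small or large. This gives $2q$ choices.
\item A later vertex of a small piece chooses a piece already opened in its community. This gives at most $\min(m,k)\le\sqrt n$ choices, with a factor $n^{1/4}$.
\item A later vertex of a large piece has at most $5$ choices, with a factor $n^{1-c/2}$.
\end{itemize}
Hence, with $Q=\max(q,n^{1-c/3})$,
\[
\sum_{\omega_4}e^{2\psi}\le\frac{(2q+n^{3/4}+5n^{1-c/2})^{qm}}{q!}\le N:=\frac{(3Q)^{qm}}{q!}.
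\]
Take $\ell_4=\log N-\tau_4\psi$ and $\ell_1=q\log(ek\sqrt m/q)$. Then $\sum_{\omega_4}e^{-\ell_4}\le1$, and $\sum_{\omega_1}e^{-\ell_1}\le\sum_{q\ge1}m^{-q/2}=o(1)$. Furthermore,
\begin{equation}\label{14}
\mathcal B_1+\mathcal B_4+\sum_SY(S)\le\frac{\ell_1}{\tau_1}-\Big(1-\frac{\tau_1}2\Big)\frac{qmL}2+\frac{\log N}{\tau_4}-\frac{qL}2 .
\end{equation}
If $q\le n^{1-c/3}$, take $\tau_1=m^{-1/2}$. The right side of \eqref{14} is then at most $-(c/6-o(1))qmL$. Otherwise take $\tau_1=2/m$. Now $\log N=q(m-1)\log q+O(qm)$, and the right side equals
\[
\frac{qm}2\big(\log(k\sqrt m)-L+O(1)\big)=-\frac{qm}4\log m+O(qm).
\]
In both cases it is at most $-(c/7)qm\log m$ for large $n$.

\emph{Conclusion.} The exponents are nondecreasing for large $m$. Apply Lemma \ref{lay} to the partitions with $q\ge1$, where $\kappa=o(1)$. Apply it again to those with $q=0$ and $h\ge1$, using only stages 2 and 3. There $\beta|F_2|\ge L$, so $\kappa=O(L^{-1/2})$. By \eqref{dec}, \eqref{23} and \eqref{14}, w.h.p.\ every $x\ne y$ satisfies
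\[
H(x)\le-\eps h-qm\big((c/7)\log m-O(1)\big)<0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{fix}
If $m\ge2$ is fixed, then w.h.p.\ $H(x)<0$ for all $x\ne y$.
\end{proposition}

\begin{proof}
Constants may now depend on $m$. Let $q\ge2$ be the number of \emph{broken} communities, that is, those that are not blocks of $x$. The blocks cut them into $p=q+r$ nonempty pieces, where $q\le r\le(m-1)q$. Let $\pi$ be this collection of pieces. It determines $F^-=E(y)\setminus E(x)$. The set $F^+=E(x)\setminus E(y)$ has the same size.

A broken community has type A if $m\ge3$ and its pieces have sizes $m-1$ and $1$. It has type B if all its pieces are singletons, and type C otherwise. Let $q_A,q_B,q_C$ count the types. A piece of size $j$ meets $j(m-j)\ge m-1$ pairs of $F^-$, with equality only for $j\in\{1,m-1\}$. So
\[
\beta|F^-|\ge pL/2+\beta q_C/2 .
\]

Consider Lemma \ref{lay} with labels $\pi,x$, sets $F^-,F^+$, and exponents $\tau_1=2q/p\le1\le\tau_2=2r/p$. Since $\tau_1+\tau_2=2$, its bound is
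\begin{equation}\label{two}
H(x)\le\frac p2\Big(\frac{\ell_1}q+\frac{\ell_2}r-L\Big)-\frac{\beta q_C}2 .
\end{equation}
If the sums of $e^{-\ell_j}$ are bounded at both stages, then $\kappa=O(L^{-1/2})$, and \eqref{two} holds w.h.p. We fix a small $\eta>0$, depending on $m$ and $\eps$, and treat four families of partitions.

\emph{(i) $q_A\ge(1-\eta)q$.} For small $\eta$ there are at most $(en/q)^qe^{\eps q/2}$ choices of $\pi$ with a given $q$. The $q_A$ big pieces of type A lie in distinct blocks. List the other pieces so that they fill these blocks in a fixed order, and then the remaining $j=q-q_A$ blocks in any order. Such a list determines $x$. As $j\le\eta q$ and $r\le(1+m\eta)q$, the number of $x$ for a given $\pi$ is at most
\[
\frac{(r+j)!}{j!}=r!\binom{r+j}j=O\big((q/e)^re^{\eps r}\big).
\]
Take $\ell_1=q(\log(en/q)+\eps)$ and $\ell_2=r(\log(q/e)+\eps)$. Then \eqref{two} gives $H(x)\le-\eps p$.

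\emph{(ii) $q_B\ge(1-\eta)q$.} There are at most $(ek/q)^qe^{\eps q/2}$ choices of $\pi$. At least $q-(mq-p)\ge(1-m\eta)q$ blocks consist of $m$ singleton pieces, and each of these has at least $m$ internal orders. Listing all pieces block by block shows that the number of $x$ for a given $\pi$ is at most
\[
\frac{p!}{q!\,m^{(1-m\eta)q}}\le ep\,(mq/e)^r\,m^{m\eta q}=O\big((mq/e)^re^{\eps r}\big).
\]
Take $\ell_1=q(\log(ek/q)+\eps)$ and $\ell_2=r(\log(mq/e)+\eps)$. Again $H(x)\le-\eps p$.

\emph{(iii) $q_C\ge\eta q/2$.} Put $a=\log(k/q)\in[0,L]$. There are at most $e^{qa+O(q)}$ choices of $\pi$, and at most $q^p/q!\le(eq)^r$ choices of $x$ for each. Take $\ell_1=qa+Cq$, with a large constant $C$, and $\ell_2=r\log(eq)$. Then \eqref{two} gives $H(x)\le O(q)-\beta\eta q/4$. This is negative because $\beta\to\infty$.

\emph{(iv) The remaining partitions.} Here $m\ge3$ and $q_A,q_B\ge\eta q/2$. Split the first stage in two, one for the communities of type A and one for the other broken communities. Whichever comes first also announces $(q,q_A,p,|F^-|)$, for which there are polynomially many choices for each $q$. The costs $q_Aa+Cq$ and $(q-q_A)a+Cq$ give bounded sums. Keep the last stage as in (iii).

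If both new stages have exponent $\tau=2q/p$, the bound of Lemma \ref{lay} is at most $O(q)$, as in \eqref{two}. As functions of their exponents $z$, the two new stages contribute, up to $O(q)$,
\[
q_A\Big(\frac az-\Big(1-\frac z2\Big)L\Big)\qquad\text{and}\qquad
(q-q_A)\Big(\frac az-\Big(1-\frac z2\Big)dL\Big).
\]
Here $d(m-1)$ is the average number of cut pairs in a community of type B or C, so $d\ge1+1/(2m)$. The derivatives of the two brackets at $z=\tau$ differ by at least $L/(4m)$. One of them therefore has absolute value at least $L/(8m)$. Both second derivatives are $O(L)$ near $\tau$, since $\tau\ge2/m$.

Move that exponent by a small constant in the direction that lowers the bound. The gain is at least a constant multiple of $qL$. Since $p\ge2q+q_B$, we have $\tau\le4/(4+\eta)$, so both exponents stay below $1\le2r/p$. Put the stage with the smaller exponent first; this order depends only on the announced numbers. Lemma \ref{lay} applies with $\kappa=O(L^{-1/2})$, and gives $H(x)<0$ throughout this family.
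\end{proof}

\subsection{Failure of exact recovery}

\begin{proposition}\label{fail}
If $\log k>(\log n)^{2/3}$ and $w>1$ is constant, then w.h.p.\ $H(x)>0$ for some $x$.
\end{proposition}

\begin{proof}
Let $l=\lceil(\log\log n)^2\rceil$ and $T=(\log n)^{0.6}$, so that $lT=o(\log k)$. Let $\gamma=(v_1,\dots,v_l)$ be a sequence of vertices in distinct communities. Let $x_\gamma$ be the partition in which each $v_j$ takes the place of $v_{j+1}$, with indices modulo $l$. The set $\Delta_\gamma=\Delta(x_\gamma)$ is a disjoint union of $2l$ \emph{stars}, each of $m-1$ pairs. These join the center $v_j$ to the unmoved vertices of its old community and of its new one.

Call $\gamma$ \emph{good} if $H(x_\gamma)\in(0,1)$ and $|X(F)|\le T$ for every star and every single pair $F$ of $\Delta_\gamma$. Let $Z$ count the good sequences. The law of $(X_e)_{e\in\Delta_\gamma}$ has density $e^{-lL-H(x_\gamma)}$ with respect to the i.i.d.\ $\cN(0,\beta)$ law. Under the latter, $H(x_\gamma)\in(0,1)$ has probability of order $(lL)^{-1/2}$. The other conditions fail with probability $O(le^{-T^2/(2L)})$, which is of smaller order. So $\EE Z$ is at least a constant multiple of $w^l(lL)^{-1/2}$, and $\EE Z/l\to\infty$.

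Fix $\gamma$. If $\gamma'$ shares no community with $\gamma$, the events that they are good are independent. At most $2l$ sequences $\gamma'$ have $x_{\gamma'}=x_\gamma$; the factor $2$ is needed only for $m=2$. Consider any other $\gamma'$, and put $F=\Delta_{\gamma'}\setminus\Delta_\gamma$.

Take a star of $\gamma'$ with center $v$ and leaves in $C_i$. If $\gamma$ also has a star with center $v$ and leaves in $C_i$, then at most one pair of our star lies in $F$. If not, at most one pair lies outside $F$, namely the one joining $v$ to the vertex of $\gamma$ in $C_i$. Hence $X(F)\ge-4lT$ whenever $\gamma'$ is good. As $X(F)$ is independent of the event that $\gamma$ is good, Markov's inequality gives
\begin{equation}\label{cond}
\Pr(\gamma'\text{ is good}\mid\gamma\text{ is good})\le e^{4lT-\beta|F|/2}.
\end{equation}

Suppose that $a<l$ vertices of $\gamma'$ lie in communities not visited by $\gamma$, and that $b$ lie in visited communities but not in $\gamma$. There are at most $(2l+1)^ln^am^b$ such $\gamma'$. We claim that
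\[
|F|\ge2a(m-1)+\max\{m-1,\ 2b(m-2)\}.
\]
The stars centered at the $a$ vertices lie in $F$. Each star centered at one of the $b$ vertices has at least $m-2$ pairs in $F$. If $a\ge1$, some star with center in a visited community has its leaves in an unvisited one, and so lies in $F$. If $a=0$, the equality $|\Delta_\gamma|=|\Delta_{\gamma'}|$ gives $|F|=|E(x_\gamma)\setminus E(x_{\gamma'})|\ge m-1$. This proves the claim, and therefore
\[
n^am^be^{-\beta|F|/2}\le w^a\min\Big\{m^be^{-L/2},\ \big(me^{-\beta(m-2)}\big)^b\Big\}\le(2w)^{l+1}k^{-1/2}.
\]
In the last step, use the first entry of the minimum if $b=0$ or $m=2$. Otherwise use
\[
me^{-\beta(m-2)}\le\frac wk\,n^{1/(m-1)}\le2wk^{-1/2}\le1 .
\]
The sum of \eqref{cond} over these $\gamma'$ is thus at most $k^{-1/2+o(1)}$. Hence $\operatorname{Var}Z\le(2l+o(1))\EE Z$, and $Z>0$ w.h.p.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lam}}

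Restricting an operator to a subinterval cannot increase its norm, so $\lambda$ is nondecreasing. By scaling, $\lambda(a)/a$ is the norm of the kernel $\varphi(a(u-v))$ on $L^2[0,1]$. This kernel is positive and nonincreasing in $a$, which gives $\lambda(ca)\le c\lambda(a)$. It lies between $\varphi(a)$ and $\varphi(0)$, which gives the limit as $a\to0$. Convolution with $\varphi$ is a contraction, so $\lambda(a)\le1$. Testing on the constant function gives
\[
\lambda(a)\ge\int(1-|t|/a)_+\,\varphi(t)\,dt\ge1-1/a ,
\]
and so $\lambda(a)\to1$ as $a\to\infty$. \qed

\end{document}
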